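\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathsf X}
\newcommand{\Z}{\mathsf Z}
\newcommand{\E}{\mathsf E}
\newcommand{\Sh}{\mathsf S}
\newcommand{\D}{\mathcal D}
\newcommand{\Li}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\gap}{Gap}

\title{A Sharp Speed Limit for Locally-Weighted Gibbs Samplers,\\ with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maire and Vandekerkhove showed that state-dependent selection probabilities accelerate the
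random-scan Gibbs sampler by a factor $d/2$ when the target is uniform on a path of edges of a
$d$-dimensional hypercube. We prove that this factor is a universal limit. For every target,
every family of $n\ge2$ Gibbs kernels and every weight function, the relaxation time is at
least $2/n$ times that of the uniform scan, minus one. A corresponding bound holds for each
asymptotic variance. The factor is attained whenever at most two kernels can move each state.
We then determine the optimal spectral gaps in the noisy hypercube, uniformly over noise levels
in $(0,1/2]$. With the original accept-reject correction, no weight function gains more than
$1+O(1/d)$. A rejection-free correction with explicit weights gains $d/4+O(1)$, which is optimal
among all reversible single-site chains.
\end{abstract}

\section{Introduction}

At each iteration, a Gibbs sampler has to choose a block of variables to refresh, and the usual
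choice is uniform. If the target is concentrated near a low-dimensional set, most of these
updates are wasted, and the useful ones vary from place to place. This suggests selection
probabilities that depend on the current state. One would then like to know how much can be
gained, and with which probabilities.

Maire and Vandekerkhove \cite{MV} proposed such a \emph{locally-weighted} kernel $P^*_\varpi$,
in which an accept-reject step compensates for the state-dependent weights $\varpi$. They
compared it with the uniform random scan $P_u$ on the following model.

\begin{exa}\label{ex}
Let $d\ge2$, $m\ge3$ and $\X=\{1,\dots,m\}^d$. Define the edges and the filament by
\[
\E_i=\{x:\ x_j=m\text{ for }j<i,\ \ x_j=1\text{ for }j>i\},\qquad \Z=\E_1\cup\dots\cup\E_d .
\]
Let $\mu$ and $\nu$ be uniform on $\Z$ and $\X\setminus\Z$. The target is
$\pi_\sigma=(1-\sigma)\mu+\sigma\nu$, and the available kernels are its $d$ single-site Gibbs
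updates. Let $u=(1/d,\dots,1/d)$ and, for $z\in\Z$, let $\varpi^0(z)$ be uniform on the one or
two indices $i$ with $z\in\E_i$. The weight function analysed in \cite{MV} is
\[
\varpi^\sigma=(1-\sigma)\varpi^0+\sigma u\ \text{ on }\Z,\qquad
\varpi^\sigma=u\ \text{ on }\X\setminus\Z .
\]
\end{exa}

For $\sigma=0$, Propositions 2--4 of \cite{MV} give a gain of $d/2$ in an expected coupling time,
in the spectral gap when $d$ is even, and in an upper bound on asymptotic variances. These
statements concern one target and one weight function. For $\sigma>0$, the spectral gap is studied
there numerically, and is conjectured to vanish linearly as $\sigma\downarrow0$.

We strengthen the results on spectral gaps and variances in three ways.
\begin{enumerate}
\item With $n$ Gibbs kernels, the gain never exceeds $n/2$, up to an additive one in the
relaxation time (Proposition \ref{limit}). This holds for all targets and all weights, and both
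constants are sharp.
\item The gain $n/2$ is achieved for every target on which at most two kernels can move each state
(Proposition \ref{filament}). The target need not be uniform, finite or path-shaped, and $n$ need
not be even.
\item In Example \ref{ex} with $0<\sigma\le1/2$ and $d$ large, the kernel $P^*_\varpi$ loses its
whole advantage in spectral gap, whatever the weights (Proposition \ref{nogain}). A different
correction restores a gain of $d/4$, which is asymptotically the best possible
(Proposition \ref{quarter}).
\end{enumerate}
We also prove the conjecture just mentioned, with its exact constant, and characterize the
variance-optimal weights for the second correction. All comparisons are per iteration.

\paragraph{Notation.}
The target $\pi$ is a probability on a standard Borel space $\X$ and is not a point mass. We write
$\pi f=\int f\,\dd\pi$ and $\bar f=f-\pi f$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. For a
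$\pi$-reversible kernel $K$ and $f,G\in L^2(\pi)$, let
\[
\D_K(G)=\frac12\iint(G(x)-G(y))^2\,\pi(\dd x)K(x,\dd y),\qquad
H(K,f)=\sup_{G}\{2\cov_\pi(f,G)-\D_K(G)\}.
\]
By scaling, $H(K,f)$ is the least constant $C$ such that $\cov_\pi(f,G)^2\le C\D_K(G)$ for all $G$,
and is infinite if there is none. The spectral gap is $\gap(K)=\inf_G\D_K(G)/\var_\pi G$, and the
relaxation time is $t(K)=1/\gap(K)$. Let $\var(K,f)$ be the asymptotic variance of the ergodic
average of $f$ at stationarity. The spectral theorem gives the standard identities
\begin{equation}\label{spectral}
\var(K,f)=2H(K,f)-\var_\pi f,\qquad t(K)=\sup_f\frac{H(K,f)}{\var_\pi f}.
\end{equation}

\section{Related work}

Three lines of research are relevant: the choice of scan probabilities, the comparison of informed
samplers, and the optimization of reversible chains.

For constant weights $\omega$, Chimisov, \L atuszy\'nski and Roberts \cite[Theorem 6]{CLR} bound the
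gain in spectral gap by $n\max_i\omega_i\le n$, and give Gaussian examples where it approaches
$n/2$. The same kernel-by-kernel comparison bounds the gain of $P^*_\varpi$ by $n$. Power
\cite[Proposition 8]{Pow} obtains gains approaching $n/k$ when $k$ blocks of a Gaussian target cause
the slow convergence. For two components, the dependence of the rate on constant weights is known
exactly \cite{QJ}. Proposition \ref{limit} closes the interval between $n/2$ and $n$, and to our
knowledge it is new even for constant weights when $n\ge3$.

The variance bound of \cite{MV} comes from a quantitative Peskun ordering \cite{Pes,Zan}, and we use
their argument for the upper bound in Proposition \ref{filament}(a). The asymptotic ordering of
Gagnon and Maire \cite{GM} is invoked in \cite{MV} to treat a fixed test function at sufficiently small
noise. Our bounds for the noisy model are uniform in both the function and the noise level. Limits of
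a similar spirit for multiproposal algorithms are due to Pozza and Zanella \cite{PZ}. The
rejection-free kernel below is a data augmentation scheme \cite{TW} with the index as auxiliary
variable, a device also found in \cite{ZR} and \cite[Section 5]{MV}. We claim no novelty for its
construction.

Finally, several of our tools come from electrical networks \cite{DS} and the fastest mixing chain
problem \cite{BDX}. Proposition \ref{optimal} combines Thomson's principle with Elfving's allocation
argument \cite{Elf}. Xi and Wang \cite{XW} use a related duality to optimize the edge conductances of
a finite chain. The upper bound in Proposition \ref{quarter}(b) is a vertex bottleneck argument of the
kind used in \cite{Roch,OZ}.

\section{Locally-weighted aggregation of Gibbs kernels}

Let $n\ge2$, and let $T_1,\dots,T_n$ be Borel maps from $\X$ to standard Borel spaces. The $i$-th Gibbs
kernel is $P_i(x,\cdot)=\pi(\,\cdot\mid T_i=T_i(x))$. Single-site updates correspond to
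$T_i(x)=x_{-i}$, and overlapping blocks are allowed. Each $P_i$ is an orthogonal projection of
$L^2(\pi)$. With $u=(1/n,\dots,1/n)$, the uniform scan $P_u=n^{-1}\sum_iP_i$ therefore satisfies
\begin{equation}\label{scan}
n\D_{P_u}(F)=\sum_i\|F-P_iF\|^2 .
\end{equation}

A weight function is a measurable map $\varpi$ from $\X$ to the probability vectors of length $n$. From
the state $x$, draw $i\sim\varpi(x)$ and continue in one of two ways.
\begin{description}
\item[Accept-reject kernel $P^*_\varpi$] (Algorithm 1 of \cite{MV}). Draw $y\sim P_i(x,\cdot)$. Move to
$y$ with probability $1\wedge(\varpi_i(y)/\varpi_i(x))$, and otherwise stay at $x$.
\item[Rejection-free kernel $P^\circ_\varpi$.] Move to
$y\sim\varpi_i(y)P_i(x,\dd y)/P_i\varpi_i(x)$. If the denominator is zero, which has probability zero
at stationarity, stay at $x$.
\end{description}
Both kernels equal $\sum_i\varpi_iP_i$ when $\varpi$ is constant. Both are $\pi$-reversible: off the
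diagonal, the $i$-th term of the stationary flow is the symmetric measure $\pi(\dd x)P_i(x,\dd y)$
multiplied respectively by
\begin{equation}\label{densities}
\varpi_i(x)\wedge\varpi_i(y)\qquad\text{and}\qquad\varpi_i(x)\varpi_i(y)/P_i\varpi_i(x),
\end{equation}
and $P_i\varpi_i$ is a function of $T_i$.

More generally, call a $\pi$-reversible kernel $K$ \emph{single-block} if, for
$\pi(\dd x)K(x,\dd y)$-almost every $(x,y)$, some $i$ satisfies $T_i(x)=T_i(y)$. This class contains
every Metropolis--Hastings kernel, however well informed, that changes one block at a time.

\begin{prop}\label{compare}
For every weight function $\varpi$ and every $G\in L^2(\pi)$,
\begin{equation}\label{form}
\D_{P^*_\varpi}(G)\le\D_{P^\circ_\varpi}(G)=\min_{h_1,\dots,h_n}\sum_i\pi\big[\varpi_i(G-h_i)^2\big],
\end{equation}
where $h_i$ ranges over the measurable functions of $T_i$. Moreover, for every single-block kernel $K$
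there is a weight function $\varpi$ with $\D_K\le2\D_{P^\circ_\varpi}$.
\end{prop}

\begin{proof}
Fix $i$ and write $w=\varpi_i$. Under $\pi(\dd x)P_i(x,\dd y)$ and given $T_i$, the points $x$ and $y$
are independent with a common law $\kappa$. We compare the three expressions conditionally on $T_i$,
using \eqref{densities}. They all vanish if $\kappa w=0$. Otherwise let $c=\kappa(wG)/\kappa w$, which
minimizes $c\mapsto\kappa[w(G-c)^2]$, and put $g=G-c$. As $\kappa(wg)=0$,
\[
\frac12\iint\frac{w(x)w(y)}{\kappa w}(g(x)-g(y))^2\kappa(\dd x)\kappa(\dd y)=\kappa(wg^2).
\]
Writing $w(x)\wedge w(y)=\int_0^1\one_{w(x)>s}\one_{w(y)>s}\,\dd s$, we also get
\begin{multline*}
\frac12\iint(w(x)\wedge w(y))(g(x)-g(y))^2\kappa(\dd x)\kappa(\dd y)\\
=\int_0^1\Big\{\kappa(w>s)\,\kappa(g^2\one_{w>s})-\big[\kappa(g\one_{w>s})\big]^2\Big\}\dd s
\le\kappa(wg^2).
\end{multline*}
(This is the familiar positivity of the independence sampler; see \cite{Liu}.) Averaging over $T_i$ and
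summing over $i$ proves \eqref{form}.

Given $K$, let $\iota(x,y)=\min\{i:T_i(x)=T_i(y)\}$ and $\varpi_i(x)=K(x,\{y:\iota(x,y)=i\})$. After a
change on a null set, $\varpi$ is a weight function. On the symmetric set $\{\iota=i\}$ we have
$h_i(x)=h_i(y)$, so
\[
(G(x)-G(y))^2\le2(G-h_i)^2(x)+2(G-h_i)^2(y).
\]
By reversibility, $\D_K(G)\le2\sum_i\pi[\varpi_i(G-h_i)^2]$. Now minimize over the $h_i$.
\end{proof}

Taking $h_i=0$ in \eqref{form} bounds both forms by $\|G\|^2$. Hence $P^*_\varpi$ and $P^\circ_\varpi$ are
positive operators, and their spectral gaps agree with the absolute spectral gaps used in \cite{MV}. We
can now state the main general result.

\begin{prop}[Speed limit]\label{limit}
Let $\varpi$ be any weight function and let $K$ be $P^*_\varpi$ or $P^\circ_\varpi$. For all
$f\in L^2(\pi)$,
\begin{equation}\label{main}
H(K,f)\ge\frac2nH(P_u,f)-\var_\pi f,\qquad\text{and hence}\qquad t(K)\ge\frac2n\,t(P_u)-1 .
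\end{equation}
For an arbitrary single-block kernel $K$, both inequalities hold with their right-hand sides divided by two.
\end{prop}

\begin{proof}
By Proposition \ref{compare} and \eqref{spectral}, it suffices to prove the first inequality for
$K=P^\circ_\varpi$ and $\pi f=0$. Given a test function $F\in L^2(\pi)$ for $P_u$, we test $K$ with twice
the midrange of $P_1F,\dots,P_nF$. Define pointwise
\[
r_i=F-P_iF,\qquad S=\max_ir_i+\min_ir_i,\qquad R=\max_ir_i-\min_ir_i,\qquad G=2F-S .
\]
With $h_i=2P_iF$ we have $|G-h_i|=|2r_i-S|\le R$ for every $i$. The weights sum to one, so \eqref{form}
gives $\D_K(G)\le\|R\|^2$. Since $n\ge2$, the maximum and the minimum can be taken at different indices.
Therefore
\[
S^2+R^2=2(\max_ir_i)^2+2(\min_ir_i)^2\le2\sum_ir_i^2 .
\]
Using $2\pi(fS)\le\|f\|^2+\|S\|^2$ and then \eqref{scan},
\[
H(K,f)\ge4\pi(fF)-2\pi(fS)-\|R\|^2\ge2\big\{2\pi(fF)-n\D_{P_u}(F)\big\}-\|f\|^2 .
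\]
The supremum over $F$ of the expression in braces is $H(P_u,f)/n$.
\end{proof}

\begin{rem}
For $n=2$, no weight function lowers the relaxation time by more than one iteration. The Gibbs assumption
cannot be dropped: if $P_1$ is a slow reversible kernel and the other $P_i$ are the identity, then always
choosing $P_1$ gains a factor $n$.
\end{rem}

\begin{rem}
The factor $1/n$ for single-block kernels is sharp. Let $\pi$ be uniform on the staircase
$\{(\lceil k/2\rceil,\lfloor k/2\rfloor,0,\dots,0):0\le k\le N\}\subset\mathbb Z^n$, with single-site
updates. Then $P_u$ moves to each neighbour with probability $1/(2n)$. The walk $K$ that does so with
probability $1/2$ has $t(K)=t(P_u)/n$, and $t(K)\to\infty$ as $N\to\infty$.
\end{rem}

For the rejection-free kernel, the best weights for a given $f$ can be described exactly. Let
\[
\mathcal G(f)=\Big\{g\in L^2(\pi)^n:\ \sum_ig_i=\bar f,\quad P_ig_i=0\text{ for all }i\Big\}.
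\]
We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $\inf\emptyset=\infty$.

\begin{prop}\label{optimal}
For every $f\in L^2(\pi)$ and every weight function $\varpi$,
\begin{equation}\label{thomson}
H(P^\circ_\varpi,f)=\inf_{g\in\mathcal G(f)}\sum_i\pi\big(g_i^2/\varpi_i\big).
\end{equation}
If $\mathcal G(f)\ne\emptyset$, then
$\min_\varpi H(P^\circ_\varpi,f)=\min_{g\in\mathcal G(f)}\pi\big[(\sum_i|g_i|)^2\big]$, and
$\varpi_i\propto|g_i|$ is optimal for any minimizer $g$ (with arbitrary weights where $g=0$).
\end{prop}

The proof is in Section \ref{p-optimal}. By Proposition \ref{compare}, this minimum is at most $2H(K,f)$
for every single-block kernel $K$.

\section{Analysis of filamentary targets}

\paragraph{Targets without noise.}
Say that the index $i$ is \emph{active} on the set $A_i=\{x:P_i(x,\{x\})<1\}$. Call $\pi$
\emph{filamentary} if at most two indices are active at almost every state. Let $B$ be the set where exactly
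one index is active. Let $\varpi^0(x)$ be uniform on the active indices, with $\varpi^0(x)=u$ if there are
none. By Lemma \ref{lines}, every distribution on the set $\Z$ of Example \ref{ex} is filamentary, and for
$\pi_0$ the two definitions of $\varpi^0$ agree on $\Z$.

\begin{prop}\label{filament}
Let $\pi$ be filamentary and $f\in L^2(\pi)$.
\begin{enumerate}
\item[(a)] The weights $\varpi^0$ are optimal for all $f$ at once, up to an additive $\var_\pi f$:
\[
\frac2nH(P_u,f)-\var_\pi f\ \le\ \inf_\varpi H(P^*_\varpi,f)\ \le\ H(P^*_{\varpi^0},f)\ \le\ \frac2nH(P_u,f).
\]
\item[(b)] If $\gap(P_u)<1/n$, then $\gap(P^*_{\varpi^0})=\frac n2\gap(P_u)$.
\item[(c)] $H(P^\circ_{\varpi^0},f)=\frac2nH(P_u,f)-\pi(\bar f^2\one_B)$.
\end{enumerate}
\end{prop}

The proof is in Section \ref{p-filament}. In Example \ref{ex} with $\sigma=0$, the last inequality of (a) is
Proposition 4 of \cite{MV}, by \eqref{spectral}. The hypothesis of (b) also holds there: for $G(x)=x_1$, the
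function $P_1G$ is not constant on $\Z$, so $d\,\D_{P_u}(G)=\var_\mu G-\var_\mu P_1G<\var_\mu G$. Thus (b)
contains Proposition 3 of \cite{MV} and extends it to odd $d$.

\begin{rem}
By (c), the first inequality in \eqref{main} is an equality for $P^\circ_{\varpi^0}$ whenever $\bar f$
vanishes outside $B$. The second is also attained, for every $n$ and with arbitrarily large relaxation times.
Take Example \ref{ex} with $d=2$ and $\sigma=0$, and append $n-2$ constant coordinates. Then
$\one_{\E_1}-\one_{\E_2}$ is an eigenfunction of $I-P_u$ with eigenvalue $1/(nm)$, and of
$I-P^\circ_{\varpi^0}$ with eigenvalue $1/(2m-1)$. As $P^\circ_{\varpi^0}$ has rank two,
$t(P^\circ_{\varpi^0})=2m-1\le\frac2nt(P_u)-1$.
\end{rem}

\begin{rem}
It is asked in \cite[Section 3]{MV} how the best state-dependent weights compare with the \emph{best} constant
weights. The bound \eqref{main} holds a fortiori against that competitor, and the factor is still attained. For
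$d\ge3$, let $\pi$ be uniform on the loop formed by $\Z$ and its image under $x\mapsto(m+1-x_i)_i$. This target
is filamentary. It is invariant under $x\mapsto(m+1-x_d,x_1,\dots,x_{d-1})$, which permutes the directions
cyclically. The gap is concave in the constant weights, so $u$ is the best constant choice. Part (b) applies,
by the same test function $x_1$, and gives the gain $d/2$.
\end{rem}

\paragraph{The hypercube with positive noise.}
We return to Example \ref{ex} with $\sigma>0$, and set
\[
q=m-1,\qquad |\Z|=dq+1,\qquad M=m^d-|\Z|,\qquad \gamma=\frac{q|\Z|}{(1-\sigma)M}.
\]
From now on, $O(d^{-k})$ denotes a quantity of modulus at most $Cd^{-k}$ for $d\ge d_0$, where $C$ and $d_0$ are
absolute constants. Such bounds are uniform in $m\ge3$, in $\sigma\in(0,1/2]$ and in the functions involved.

\begin{prop}\label{nogain}
Consider Example \ref{ex} with $0<\sigma\le1/2$.
\begin{enumerate}
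\item[(a)] Every weight function satisfies $\gap(P^*_\varpi)\le\gamma$, while $\gap(P_u)=(1+O(1/d))\gamma$.
\item[(b)] For fixed $d\ge2$ and $m\ge3$,
\[
\lim_{\sigma\downarrow0}\frac{\gap(P^*_{\varpi^\sigma})}{\sigma}=\frac{(d-1)(m-1)^2}{m^d-d(m-1)-1}.
\]
\end{enumerate}
\end{prop}

Part (b) proves the conjecture of \cite[Section 4]{MV}, including the discontinuity of the gap at $\sigma=0$.
Part (a) shows that better tuning can at most bring $P^*_\varpi$ level with the uniform scan, to first order. The
reason is the minimum in \eqref{densities}. A state next to $\Z$ may put a large weight on the direction leading
to $\Z$, but the flow is capped by the weight at the other end, where a total weight of one is shared among
about $d$ exits.

The kernel $P^\circ_\varpi$ has no such cap, because the large mass of a state of $\Z$ makes up for its small
weights. For $x\notin\Z$, fix a point of $\Z$ nearest to $x$ in Hamming distance, and let $v(x)$ be uniform on
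the coordinates where the two points differ. Define
\[
\varpi^\dagger=\Big(1-\frac1d\Big)\varpi^0+\frac1d\,u\ \text{ on }\Z,\qquad
\varpi^\dagger=\frac12\,v+\frac12\,u\ \text{ on }\X\setminus\Z .
\]
These weights do not depend on $\sigma$.

\begin{prop}\label{quarter}
Consider Example \ref{ex} with $0<\sigma\le1/2$.
\begin{enumerate}
\item[(a)] $\gap(P^\circ_{\varpi^\dagger})=(1+O(1/d))\,\frac d4\gap(P_u)$.
\item[(b)] Every $\pi_\sigma$-reversible kernel $K$ that changes at most one coordinate per step satisfies
$\gap(K)\le(1+O(1/d))\,\frac d4\gap(P_u)$.
\item[(c)] For every $f:\X\to\mathbb R$,
\[
\sqrt{H(P^\circ_{\varpi^\dagger},f)}\le(1+O(1/d))\sqrt{\frac4d\,H(P_u,f)}+\sqrt{2d\var_{\pi_\sigma}f}.
\]
\end{enumerate}
\end{prop}

The two propositions are proved in Sections \ref{p-nogain} and \ref{p-quarter}. The last term of (c) is
negligible when $H(P_u,f)\gg d^2\var_{\pi_\sigma}f$. At $\sigma=0$ the same kernel gains at least $(d-1)/2$,
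by \eqref{form}, because $\varpi^\dagger_i\ge(d-1)/(2d)$ on $\E_i$. One weight function is therefore
asymptotically optimal for the spectral gap on the whole range $0\le\sigma\le1/2$.

\section{Conclusion}

The factor found in \cite{MV} on one example is the maximal gain of local weighting over all targets, up to an
additive one in the relaxation time, and every filamentary target attains it. Under uniform noise the form of the
correction becomes decisive: on the hypercube, the optimal gain in spectral gap is asymptotically $1$ with the
accept-reject step and $d/4$ with the rejection-free step. Our results do not cover non-reversible selection
rules, nor the transient phase in total variation, where the experiments of \cite{MV} favour $P^*_\varpi$ even
with noise.

\section{Supplementary Material}

\subsection{Proof of Proposition \ref{optimal}}\label{p-optimal}

Write $H=H(P^\circ_\varpi,f)$. Let $g\in\mathcal G(f)$ have finite cost $C=\sum_i\pi(g_i^2/\varpi_i)$. Take
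$G\in L^2(\pi)$, and let $h_1,\dots,h_n$ attain the minimum in \eqref{form}. By Cauchy--Schwarz, $g_i(G-h_i)$ is
integrable. Hence so is $g_ih_i$, and $\pi(g_ih_i)=\pi(h_iP_ig_i)=0$. It follows that
\[
\cov_\pi(f,G)^2=\Big(\sum_i\pi[g_i(G-h_i)]\Big)^2\le C\,\D_{P^\circ_\varpi}(G),
\]
so $H\le C$.

Conversely, suppose that $H<\infty$. In $\bigoplus_iL^2(\varpi_i\pi)$, consider the subspace of vectors
$(G-h_i)_i$, where $G,h_i\in L^2(\pi)$ and $h_i$ is a function of $T_i$. By \eqref{form},
$\cov_\pi(f,G)^2\le H\sum_i\pi[\varpi_i(G-h_i)^2]$. So $(G-h_i)_i\mapsto\cov_\pi(f,G)$ is a well-defined linear
form of norm at most $\sqrt H$. Represent it by a vector $\psi$ with $\sum_i\pi(\varpi_i\psi_i^2)\le H$, and put
$g_i=\varpi_i\psi_i\in L^2(\pi)$. Then
\[
\sum_i\pi[g_i(G-h_i)]=\pi(\bar fG)\qquad\text{for all such }G,h_1,\dots,h_n .
\]
Taking $h=0$ gives $\sum_ig_i=\bar f$, and taking $G=0$ gives $P_ig_i=0$. The cost of $g$ is at most $H$, which
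proves \eqref{thomson}.

Finally, $\sum_ig_i^2/\varpi_i\ge(\sum_i|g_i|)^2$ pointwise, with equality when $\varpi_i\propto|g_i|$. The map
$g\mapsto\pi[(\sum_i|g_i|)^2]$ is convex, continuous and coercive on $L^2(\pi)^n$. It therefore attains its
minimum on the closed affine set $\mathcal G(f)$. \qed

\subsection{Proof of Proposition \ref{filament}}\label{p-filament}

Let $B_i=A_i\cap B$. For $\pi(\dd x)P_i(x,\dd y)$-almost every pair with $x\ne y$, we have $x\in A_i$, and also
$y\in A_i$ by symmetry. For such pairs,
$\varpi_i^0(x)\wedge\varpi_i^0(y)=\frac12+\frac12\one_{B_i}(x)\one_{B_i}(y)$. Hence
\begin{equation}\label{exact}
\D_{P^*_{\varpi^0}}(G)=\frac n2\D_{P_u}(G)
+\frac14\sum_i\iint_{B_i\times B_i}(G(x)-G(y))^2\pi(\dd x)P_i(x,\dd y).
\end{equation}
Dropping the last term and using Proposition \ref{limit} gives (a). It also gives
$\gap(P^*_{\varpi^0})\ge\frac n2\gap(P_u)$.

For the reverse inequality, let $\pi G=0$ and define
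\[
c_i=\frac{P_i(G\one_{B_i})}{P_i\one_{B_i}},\qquad W_i=(G-c_i)\one_{B_i},\qquad W=\sum_iW_i,\qquad V=G-W .
\]
(The passage from $G$ to $V$ generalizes the folding used in \cite{MV}.) By Jensen's inequality
$W_i\in L^2(\pi)$, and $P_iW_i=0$ by construction. For $j\ne i$, the function $W_i$ vanishes on $A_j$, so
$\D_{P_j}(W_i)=0$ and $P_jW_i=W_i$. Thus $(I-P_u)W=W/n$ and $\pi W=0$. Since $V=c_i$ on $B_i$, we have
$\pi(VW)=0$, and the last term of \eqref{exact} vanishes for $V$. Consequently
\[
\D_{P_u}(G)=\frac2n\D_{P^*_{\varpi^0}}(V)+\frac1n\|W\|^2
\ge\min\Big\{\frac2n\gap(P^*_{\varpi^0}),\frac1n\Big\}\|G\|^2 .
\]
If $\gap(P_u)<1/n$, this forces $\gap(P_u)\ge\frac2n\gap(P^*_{\varpi^0})$, and (b) follows.

For (c), let $g\in\mathcal G(f)$. Outside $A_i$ we have $g_i=P_ig_i=0$ almost everywhere. Considering separately
the states with zero, one and two active indices gives
\[
\sum_ig_i^2/\varpi_i^0=2\sum_ig_i^2-\bar f^2\one_B .
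\]
Integrate, take the infimum over $g$, and apply \eqref{thomson} to $\varpi^0$ and to $u$. \qed

\subsection{Proof of Proposition \ref{nogain}}\label{p-nogain}

The following notation is used in the rest of the paper. Write $\pi=\pi_\sigma$. A state has mass
$a=(1-\sigma)/|\Z|$ in $\Z$ and mass $b=\sigma/M$ outside, so
\[
qb|\Z|=\sigma(1-\sigma)\gamma .
\]
Both $b/a$ and $\gamma$ are at most $2dm^2/(m^d-dm)$. They therefore remain $O(1/d)$ after multiplication by any
fixed power of $dm$. With $\delta(G)=\mu G-\nu G$, we have
\begin{equation}\label{cov}
\cov_\pi(f,G)=(1-\sigma)\cov_\mu(f,G)+\sigma(1-\sigma)\delta(f)\delta(G)+\sigma\cov_\nu(f,G).
\end{equation}

A \emph{line} in direction $i$ is a set of $m$ states that agree outside coordinate $i$. By \eqref{form}, the
Dirichlet form of $P^\circ_\varpi$ is a sum over lines,
\begin{equation}\label{lineform}
\D_\varpi(G)=\sum_\ell e_\ell(G),\qquad e_\ell(G)=\min_c\sum_{x\in\ell}\pi(x)\varpi_i(x)(G(x)-c)^2,
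\end{equation}
where $i$ is the direction of $\ell$. Let $\D^\inn_\varpi$ be the contribution of $\E_1,\dots,\E_d$, and
$\D^\out_\varpi$ that of the other lines. By Lemma \ref{lines}, each of those other lines meets $\Z$ in exactly
one point or not at all. We call it \emph{crossing} in the first case and \emph{free} in the second.

\paragraph{Upper bound in (a).}
For $z\in\Z$, the probability $P_i(z,\X\setminus\Z)$ is $0$ or $qb/(a+qb)$. Hence
$P^*_\varpi(z,\X\setminus\Z)\le qb/a$ for all $\varpi$, and
$\D_{P^*_\varpi}(\one_\Z)\le qb|\Z|=\gamma\var_\pi\one_\Z$. This includes the case $\varpi=u$.

\paragraph{Lower bound in (a).}
We treat two cases together, since the second is needed later. Let $(\varpi,\theta)$ be $(u,1)$ or
$(\varpi^\dagger,4/d)$. Define
\[
H_\inn(f)=\sup_G\{2(1-\sigma)\cov_\mu(f,G)-\D^\inn_u(G)\},\qquad
H_\out(f)=\sigma(1-\sigma)\delta(f)^2/\gamma .
\]
By \eqref{cov}, Cauchy--Schwarz and Lemma \ref{estimates}(b),
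\begin{equation}\label{crude}
H_\inn(f)\le d^2|\Z|\var_\pi f,\qquad H_\out(f)\le\gamma^{-1}\var_\pi f .
\end{equation}
By Lemma \ref{estimates}, the three terms of \eqref{cov} are bounded in modulus by, respectively,
\[
\sqrt{\theta H_\inn(f)\D^\inn_\varpi(G)},\qquad
\sqrt{\theta H_\out(f)}\Big(\sqrt{\D^\out_\varpi(G)}+O(1/d)\sqrt{\D_\varpi(G)}\Big),\qquad
\sqrt{2d\var_\pi f\;\D_\varpi(G)}.
\]
Add these bounds and apply Cauchy--Schwarz with $\D^\inn_\varpi+\D^\out_\varpi=\D_\varpi$. This gives
\begin{equation}\label{upper}
\sqrt{H(P^\circ_\varpi,f)}\le(1+O(1/d))\sqrt{\theta\big(H_\inn(f)+H_\out(f)\big)}+\sqrt{2d\var_\pi f}.
\end{equation}
Insert \eqref{crude}, and use $\gamma d^2|\Z|=O(1/d)$ and $d\gamma/\theta=O(d^{-2})$. By \eqref{spectral},
\begin{equation}\label{relax}
t(P^\circ_\varpi)\le(1+O(1/d))\,\theta/\gamma .
\end{equation}
As $P^\circ_u=P_u$, the case $\theta=1$ completes (a).

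\paragraph{Proof of (b).}
Here $d$ and $m$ are fixed and $\sigma\downarrow0$. Put $K_\sigma=P^*_{\varpi^\sigma}$,
$\lambda_\sigma=\gap(K_\sigma)$ and $c_0=(d-1)q^2/M$. On a crossing line in direction $i$, the weight
$\varpi_i^\sigma$ is $\sigma/d$ at the point $z\in\Z$ and $1/d$ at the other points. For distinct points $y,y'$
of the line outside $\Z$,
\[
K_\sigma(y,z)=\frac{\sigma a}{d(a+qb)},\qquad K_\sigma(z,y)=\frac{\sigma b}{d(a+qb)},\qquad
K_\sigma(y,y')=\frac{b}{d(a+qb)}.
\]
There are $d(d-1)q$ crossing lines, by Lemma \ref{lines}. The stationary flow into $\Z$ is therefore
\[
\Phi_\sigma=\sum_{y\notin\Z}bK_\sigma(y,\Z)\sim c_0\sigma^2 .
\]
Testing with $\one_\Z$ gives $\lambda_\sigma\le(1+o(1))c_0\sigma$. The three transition probabilities above tend
to zero. So $K_\sigma$ tends to a symmetric stochastic matrix $K_0$, whose positive off-diagonal entries join
exactly the pairs on a common edge $\E_i$ or a common free line.

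Choose $G_\sigma$ with $(I-K_\sigma)G_\sigma=\lambda_\sigma G_\sigma$, $\pi_\sigma G_\sigma=0$ and
$\max G_\sigma=\max|G_\sigma|=1$. Any limit point $G$ satisfies $K_0G=G$, $\mu G=0$ and $\max G=1$. It is constant
on each communicating class of $K_0$, so it vanishes on $\Z$.

If $d\ge3$, then $\X\setminus\Z$ is a single class, by Lemma \ref{lines}. Hence
$G_\sigma\to\one_{\X\setminus\Z}$. Sum the eigenvalue equation against $\pi_\sigma$ over $\X\setminus\Z$. By
reversibility, the terms with both states outside $\Z$ cancel, and
\[
\lambda_\sigma\,\sigma\,\nu G_\sigma
=\sum_{y\notin\Z}\sum_{z\in\Z}bK_\sigma(y,z)\big(G_\sigma(y)-G_\sigma(z)\big)\sim\Phi_\sigma .
\]
Thus $\lambda_\sigma\sim c_0\sigma$.

If $d=2$, then $c_0=1$ and both lines through any $y\notin\Z$ are crossing, so $K_\sigma(y,\Z)\sim\sigma$. For
small $\sigma$, the maximum of $G_\sigma$ is reached at some $y\notin\Z$. At that point,
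$\lambda_\sigma=\sum_xK_\sigma(y,x)(1-G_\sigma(x))\ge(1-o(1))\sigma$, which matches the upper bound. \qed

\subsection{Proof of Proposition \ref{quarter}}\label{p-quarter}

We begin with (b). Let $\partial$ be the set of states at Hamming distance one from $\Z$, so that
$|\partial|\le dq|\Z|$. Take $G=\one_\Z+\frac12\one_\partial$. A single-site move changes $G$ only if it enters
or leaves $\partial$, and it then changes $G$ by $1/2$. By reversibility,
\[
\D_K(G)\le\frac{\pi(\partial)}4\le\frac d4\,\sigma(1-\sigma)\gamma .
\]
By \eqref{cov}, $\var_\pi G\ge\sigma(1-\sigma)\big(1-|\partial|/(2M)\big)^2$, and
$|\partial|/M\le d\gamma=O(1/d)$. So $\gap(K)\le(1+O(1/d))\,d\gamma/4$, and Proposition \ref{nogain}(a) gives (b).
Part (a) follows from (b) and from \eqref{relax} with $\theta=4/d$.

For (c), in view of \eqref{upper}, it suffices to show that
\begin{equation}\label{lower}
H(P_u,f)\ge\frac{H_\inn(f)}{1+\epsilon}+H_\out(f),\qquad\epsilon=\gamma d^2|\Z|=O(1/d).
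\end{equation}
Consider a function $G$ with $\mu G=0$ that equals a constant $-\alpha$ outside $\Z$. Take $\varpi=u$ in
\eqref{lineform}. Free lines contribute nothing. On a crossing line through $z\in\Z$, the choice $c=G(z)$ gives
$e_\ell(G)\le(qb/d)(G(z)+\alpha)^2$. Each $z$ lies on at most $d$ crossing lines, so by
Lemma \ref{estimates}(b),
\[
\D^\out_u(G)\le\sigma(1-\sigma)\gamma\,(\alpha^2+\var_\mu G)
\le\sigma(1-\sigma)\gamma\alpha^2+\epsilon\D^\inn_u(G).
\]
Together with \eqref{cov}, this gives
\[
H(P_u,f)\ge\big\{2(1-\sigma)\cov_\mu(f,G)-(1+\epsilon)\D^\inn_u(G)\big\}
+\sigma(1-\sigma)\big\{2\alpha\delta(f)-\gamma\alpha^2\big\}.
\]
The first expression in braces depends only on the restriction of $G$ to $\Z$, and is unchanged by adding a
constant. Maximizing separately over that restriction and over $\alpha$ proves \eqref{lower}. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lines}
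A line containing two points of $\Z$ is one of the edges $\E_i$. Exactly $d(d-1)q$ lines meet $\Z$ in one point.
If $d\ge3$, any two states outside $\Z$ can be joined by moves along free lines.
\end{lemma}

\begin{proof}
Call a pair $i<j$ a \emph{witness} for $y$ if $y_i<m$ and $y_j>1$. A point of $\E_k$ has no witness, since that
would require $i\ge k\ge j$. Conversely, a state with no witness lies in $\E_k$, where $k$ is its first
coordinate smaller than $m$, or $k=d$ if there is none. So $\Z$ is the set of states without a witness.

Suppose that two points of $\Z$ differ only in coordinate $i$. That coordinate is smaller than $m$ for one of
them and larger than $1$ for the other. All later coordinates are then $1$ and all earlier ones are $m$, so the
line is $\E_i$. The crossing lines thus correspond to the pairs $(z,i)$ with $z\in\Z\setminus\E_i$, and there are
$d(|\Z|-m)=d(d-1)q$ such pairs.

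Let $d\ge3$ and let $y$ have a witness $(i,j)$. Every line through $y$ in a direction other than $i,j$ is free,
because it preserves the witness. Use such lines to set all the other coordinates to $2$, and recall that
$1<2<m$. Pick $k\notin\{i,j\}$. If $k>i$, then $(i,k)$ is a witness and we may set coordinate $j$ to $2$. If
$k<i$, then $(k,j)$ is a witness and we may set coordinate $i$ to $2$. In both cases two coordinates now equal
$2$. They form a witness, so the last coordinate can be set to $2$ as well. Every $y\notin\Z$ is thus joined to
$(2,\dots,2)$.
\end{proof}

Let $d\ge23$ and $p=d-19$. For each $z\in\Z$, fix an index $j(z)$ with $z\in\E_{j(z)}$, and a set $J(z)$ of
exactly $p$ indices $i$ with $|i-j(z)|\ge10$. For $0\le r\le4$, let $\Sh_r$ be the set of states obtained from
some $z\in\Z$ by changing exactly $r$ coordinates, all in $J(z)$. For $r\le3$, let $\Li_r$ be the set of lines
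through such a state in one of the $p-r$ unchanged directions of $J(z)$.

\begin{lemma}\label{shells}
If $x\in\Sh_r$ is obtained from $z$, then $z$ is the unique nearest point of $\Z$ to $x$. Each line of $\Li_r$
has one point in $\Sh_r$, called its base, and $q$ points in $\Sh_{r+1}$. Each point of $\Sh_r$ is the base of
$p-r$ of these lines, and each point of $\Sh_{r+1}$ lies on $r+1$ of them. The families $\Li_r$ are disjoint and
contain no edge $\E_i$, and
\[
|\Sh_r|=|\Z|\binom prq^r,\qquad|\Li_r|=(p-r)|\Sh_r| .
\]
\end{lemma}

\begin{proof}
Let $z'\in\Z$ be within distance $r$ of $x$, and hence within distance $8$ of $z$. The points $z$ and $z'$ differ
at every index strictly between $j(z)$ and $j(z')$, so $|j(z)-j(z')|\le9$. They agree outside the closed interval
with those endpoints, so they agree on $J(z)$. Therefore
$\operatorname{dist}(x,z')=r+\operatorname{dist}(z,z')$, which forces $z'=z$.

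It follows that the states of $\Sh_r$ are at distance exactly $r$ from $\Z$, and that each determines both $z$
and its changed coordinates. In particular, the lines of $\Li_r$ through a point of $\Sh_{r+1}$ are those in its
$r+1$ changed directions. The remaining claims follow by counting.
\end{proof}

\begin{lemma}\label{estimates}
Let $(\varpi,\theta)$ be $(u,1)$ or $(\varpi^\dagger,4/d)$. For $d$ larger than an absolute constant,
$0<\sigma\le1/2$ and all $G:\X\to\mathbb R$:
\begin{enumerate}
\item[(a)] $\sigma\var_\nu G\le2d\,\D_\varpi(G)$;
\item[(b)] $(1-\sigma)\var_\mu G\le d^2|\Z|\,\D^\inn_u(G)$ and $\D^\inn_u(G)\le\theta\,\D^\inn_\varpi(G)$;
\item[(c)] $\sqrt{\sigma(1-\sigma)\gamma}\;|\delta(G)|
\le\sqrt{\theta\D^\out_\varpi(G)}+O(1/d)\sqrt{\theta\D_\varpi(G)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_\ell=\min_c\sum_{x\in\ell}(G(x)-c)^2$.

(a) For large $d$ we have $a/d^2\ge b/(2d)$. Then $\pi(x)\varpi_i(x)\ge b/(2d)$ for all $x$ and $i$, so
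$bV_\ell\le2d\,e_\ell(G)$. The Efron--Stein inequality \cite{ES} states that
$\var G\le\sum_i\mathbb E\var(G\mid x_{-i})$ under a product law. Applied to the uniform law on $\X$, it gives
\[
\sigma\var_\nu G\le b\min_c\sum_{x\in\X}(G(x)-c)^2\le b\sum_\ell V_\ell\le2d\,\D_\varpi(G).
\]

(b) The oscillation of $G$ on $\E_i$ is at most $\sqrt{2V_{\E_i}}$, and consecutive edges intersect. A variance is
at most a quarter of the squared oscillation, so
\[
\var_\mu G\le\frac14\Big(\sum_i\sqrt{2V_{\E_i}}\Big)^2\le\frac d2\sum_iV_{\E_i}=\frac{d^2}{2a}\D^\inn_u(G).
\]
As $1-\sigma=a|\Z|$, the first claim follows. The second is trivial for $u$. For $\varpi^\dagger$, we have
$\varpi_i^\dagger\ge(d-1)/(2d)\ge1/4$ on $\E_i$, so $\D^\inn_{\varpi^\dagger}\ge(d/4)\D^\inn_u$.

(c) Let $\mu_r$ be uniform on $\Sh_r$, so that $\mu_0=\mu$. For $\ell\in\Li_r$, let $\Delta_\ell$ be the value of
$G$ at the base minus its average over the other $q$ points. By Lemma \ref{shells},
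\[
\mu_rG-\mu_{r+1}G=\frac1{|\Li_r|}\sum_{\ell\in\Li_r}\Delta_\ell .
\]
Let $i$ be the direction of $\ell$. Suppose that $\pi\varpi_i$ is at least $\alpha$ at the base and at least
$\beta$ at the other points. Jensen's inequality and minimization over $c$ in \eqref{lineform} give
\[
\Delta_\ell^2\le\Big(\frac1\alpha+\frac1{q\beta}\Big)e_\ell(G).
\]
By Lemma \ref{shells}, $\varpi^\dagger_i\ge1/(2r+2)$ at the points other than the base. Hence
$\Delta_\ell^2\le\rho_r\,e_\ell(G)$ for $\ell\in\Li_r$, with the following values:
\[
\begin{array}{c|cc}
 & \rho_0 & \rho_r\quad(1\le r\le3)\\ \hline
u & d/a+d/(qb) & 2d/b\\
\varpi^\dagger & d^2/a+2/(qb) & 2d/b+(2r+2)/(qb)
\end{array}
\]
Apply Cauchy--Schwarz over the disjoint families $\Li_0,\dots,\Li_3$. Since $\sigma(1-\sigma)\gamma=qb|\Z|$,
\begin{equation}\label{near}
\sigma(1-\sigma)\gamma\,(\mu G-\mu_4G)^2\le\Big(\sum_{r=0}^3\theta_r\Big)\D^\out_\varpi(G),\qquad
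\theta_r=\frac{qb\,\rho_r}{(p-r)\binom prq^r}.
\end{equation}
For $u$, we have $\theta_0=(d/p)(1+qb/a)=1+O(1/d)$, and $\theta_r=O(d^{-r})$ for $r\ge1$. For $\varpi^\dagger$,
\[
\theta_0=\frac{2+d^2qb/a}{p}=\frac2d+O(d^{-2}),\qquad
\theta_1=\frac{2dq+4}{p(p-1)q}=\frac2d+O(d^{-2}),\qquad\theta_2+\theta_3=O(d^{-2}).
\]
In both cases, $\sum_r\theta_r=(1+O(1/d))\theta$.

It remains to pass from $\mu_4$ to $\nu$. Since $\Sh_4\subset\X\setminus\Z$, Jensen's inequality gives
$(\mu_4G-\nu G)^2\le(M/|\Sh_4|)\var_\nu G$. By (a),
\begin{equation}\label{far}
\sigma(1-\sigma)\gamma\,(\mu_4G-\nu G)^2\le\frac{q|\Z|}{|\Sh_4|}\,\sigma\var_\nu G
\le\frac{2d}{\binom p4q^3}\,\D_\varpi(G)=O(d^{-2})\,\theta\,\D_\varpi(G).
\end{equation}
Adding the square roots of \eqref{near} and \eqref{far} proves (c).
\end{proof}

\end{document}
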